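# Replicable Dueling Bandits with General Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A dueling bandit algorithm is $\rho$-replicable if rerunning it with the same seed and fresh feedback reproduces all of its comparisons with probability at least $1-\rho$. Existing algorithms need transitive preferences. We remove every assumption on the preference matrix, so the learner must find a mixed equilibrium, and we determine the minimax regret up to logarithmic factors. Our algorithm has regret $\widetilde{\mathcal O}(K\sqrt T/\rho)$ on $K$ arms. For small $\rho$ and $T\ge K^3/\rho^2$, every $\rho$-replicable algorithm has worst-case regret $\Omega(K\sqrt T/\rho)$. At high accuracy, replicably learning an $\varepsilon$-equilibrium of a preference matrix or of a $K\times K$ zero-sum game takes $\widetilde\Theta(K^2/(\rho^2\varepsilon^2))$ samples. This is $K$ times the cost of replicably selecting a good arm from rewards, although the two tasks cost the same without replicability. For bilinear preferences in dimension $d$, the sample complexity is $\widetilde\Theta(d^2/(\rho^2\varepsilon^2))$.

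## 1 Introduction

Pairwise comparisons are a basic feedback signal for evaluating rankers and aligning language models, and dueling bandits (Yue et al., 2012) model their adaptive collection. Preferences averaged over a population can contain cycles, so there may be no best arm. The standard target is then a *von Neumann winner*, a distribution over arms that no single arm beats (Dudík et al., 2015). It always exists, and it also underlies Nash learning from human feedback (Munos et al., 2024).

Adaptive experiments are hard to reproduce because early noise changes what is measured later. Replicability (Impagliazzo et al., 2022) asks that a shared seed remove this variation. For reward bandits it was studied by Esfandiari et al. (2023) and Komiyama et al. (2024), and Deb and Banerjee (2026) showed that the worst-case overhead in gap-dependent regret is $\widetilde\Theta(K/\rho^2)$.

Deb et al. (2026) introduced replicable dueling bandits. Their finite-arm algorithms assume a strict order, stochastic transitivity and a triangle inequality. They ask about weaker notions of a winner, about the optimal dependence on $K$, and whether dueling can match the replicability overhead of reward bandits. We study these questions with no assumption on the preferences.

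**Table 1.** Guarantees for $\rho$-replicable learning. $H_{\mathrm r}$ and $H_{\mathrm p}$ are sums of inverse reward and preference gaps, and $\gamma$ is the relaxed-transitivity parameter. Our lower bounds need small $\rho$, and large $T$ or small $\varepsilon$.

| Work | Setting | Approach | Guarantee |
|---|---|---|---|
| Deb and Banerjee (2026) | Rewards | Joint elimination | Regret $\widetilde{\mathcal O}(KH_{\mathrm r}/\rho^2)$ |
| Deb et al. (2026) | Relaxed transitivity | Single-arm elimination | Regret $\widetilde{\mathcal O}(\gamma^8K^4H_{\mathrm p}/\rho^2)$ |
| Deb et al. (2026) | Strong transitivity | Simultaneous elimination | Regret $\widetilde{\mathcal O}(K^2H_{\mathrm p}/\rho^2)$ |
| **This paper** | Any preferences | Path following | Regret $\widetilde\Theta(K\sqrt T/\rho)$ |
| Hopkins et al. (2025) | Rewards | Exponential mechanism | $\widetilde{\mathcal O}(K/(\rho\varepsilon)^2)$ samples |
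| **This paper** | Any preferences; zero-sum games | Path following | $\widetilde\Theta(K^2/(\rho\varepsilon)^2)$ samples |
| **This paper** | Bilinear preferences | Perturbed equilibria | $\widetilde\Theta(d^2/(\rho\varepsilon)^2)$ samples |

**Contributions.**

1. **Replicability under arbitrary preferences.** RepPath has regret $\widetilde{\mathcal O}(K\sqrt T/\rho)$. Its strategy in every round $t$ is an $\widetilde{\mathcal O}(K/(\rho\sqrt t))$-equilibrium, and two executions agree forever with probability at least $1-\rho$. For comparison, the bounds of Deb et al. (2026) become $\gamma^4K^{5/2}\sqrt T/\rho$ and $K^{3/2}\sqrt T/\rho$ at the worst common gap. Theirs remain better for fixed gaps and very large $T$.
2. **A matching lower bound and a separation from rewards.** Without replicability, regret $\widetilde{\mathcal O}(\sqrt{KT})$ is achievable (Dudík et al., 2015). We show that the extra factor $\sqrt K/\rho$ is necessary, and that replicability costs polynomially more under general preferences than under rewards.
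3. **Zero-sum games.** The same rates hold for self-play in matrix games with observed actions, where the non-replicable last-iterate rate is $\widetilde\Theta(\sqrt{K/t})$ (Zhang, 2026).
4. **Bilinear preferences.** With $d$-dimensional features, $\widetilde{\mathcal O}(d^2/(\rho\varepsilon)^2)$ replicable comparisons suffice, with only polylogarithmic dependence on $K$. This is also tight.

**Challenges and techniques.** Elimination does not apply, since an equilibrium may use every arm. An equilibrium is also a discontinuous function of the $\Theta(K^2)$ unknown entries. Like Hait et al. (2026), who do not consider replicability, we solve regularized empirical games in phases. We never replicate the estimated matrix. We replicate only a $K$-dimensional Gaussian perturbation of its solution, whose covariance is itself estimated from the data.

The main difficulty is circular. The next equilibrium can be estimated accurately enough only from comparisons against it, yet a replicable learner cannot play it before it has been estimated that accurately. We therefore move toward it in $\mathcal O(\log K)$ doubling steps. The regularizer is designed so that the shortness of a step cancels the lack of data.

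**Open Problem:** The minimax regret for $T\ll K^3/\rho^2$ remains open. Our guarantees are statistical, and we do not claim polynomial running time.

## 2 Preliminaries

There are $K\ge2$ arms and an unknown matrix $P\in[0,1]^{K\times K}$ with $P_{ij}+P_{ji}=1$. In round $t$ the learner picks an ordered pair $(i_t,j_t)$ and observes a fresh $O_t\sim\mathrm{Bernoulli}(P_{i_tj_t})$. The matrix $A_{ij}:=P_{ij}-\frac12$ is skew-symmetric.

Vector inequalities and the product $\circ$ are coordinatewise. The letter $C$ denotes universal constants, and tildes hide polylogarithmic factors.

**Winners and regret.** For a distribution $\pi$ on the arms, let $\operatorname{gap}(\pi):=\max_k(A\pi)_k$. It is nonnegative because $\pi^\top A\pi=0$, and it vanishes exactly at von Neumann winners. We call $\pi$ an *$\varepsilon$-equilibrium* if $\operatorname{gap}(\pi)\le\varepsilon$. As in Dudík et al. (2015), the regret is

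$$R_T:=\max_k\sum_{t=1}^T\tfrac12\,(A_{k,i_t}+A_{k,j_t}).$$

This equals $T$ times the gap of the empirical distribution of the played arms. It upper bounds the regret of Deb et al. (2026), which fixes $k$ to be the best arm. The two coincide under strong transitivity.

**Replicability.** Two executions share a seed and receive independent outcomes from the same instance.

**Definition 2.1** (Trajectory replicability; Deb et al., 2026). An algorithm is $\rho$-replicable if, on every instance, its two executions select the same ordered pairs in all rounds with probability at least $1-\rho$.

**Shared sampling.** We use correlated sampling, as in Ghazi et al. (2021), Bun et al. (2023) and Karbasi et al. (2023).

**Lemma 2.1** (Angel and Spinka, 2019). Consider distributions on a finite set, or distributions with a density on $\mathbb R^n$. There is a procedure $\mathsf{Sample}$ such that $\mathsf{Sample}(\nu)\sim\nu$ and, when two calls use the same randomness,
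$$\Pr(\mathsf{Sample}(\nu)\ne\mathsf{Sample}(\nu'))\le2\,\mathrm{TV}(\nu,\nu').$$

Each call in our algorithms uses a fresh part of the shared seed.

## 3 Replicable Algorithms for Finite Dueling Bandits

### 3.1 General Preferences

Call a distribution $p$ *$\lambda$-central* if

$$p_i\,(\lambda-(Ap)_i)\ge\mu:=\frac{\lambda}{32K}\qquad\text{for all }i.$$

This is the wide-neighborhood condition of interior-point methods (Wright, 1997). It implies $\operatorname{gap}(p)<\lambda$, and the uniform distribution is $1$-central. With the skew-symmetric matrix $B:=\operatorname{diag}(p)A\operatorname{diag}(p)/\mu$, the condition reads $32Kp-B\mathbf 1\ge\mathbf 1$. Each phase turns a $\lambda$-central distribution into a $\lambda/2$-central one.

**The target of a phase.** Let $L:=\log(64K)$, $\kappa:=1/(128L)$ and

$$f(z):=e^z+\tfrac1{64}+\kappa z.$$

The target is proportional to $p\circ a$, where $a,s,z\in\mathbb R^K$ solve

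$$a_i=f(z_i),\qquad s_i=f(-z_i),\qquad s=3Kp-Ba.\tag{1}$$

**Lemma 3.1** (The target). For every distribution $p$ and skew-symmetric $B$, system (1) has a unique solution. If $32Kp-B\mathbf 1\ge\frac12\mathbf 1$, then

$$e^{z_i}+\tfrac1{128}\le a_i\le64K,\qquad s_i\ge e^{-z_i}+\tfrac1{128},\qquad \tfrac13\le p^\top a\le\tfrac23.$$

In particular, $a_is_i\ge1$.

The choice $f(z)=e^z$ would give the usual central path. The linear term makes both the weights $a$ and the slacks $s$ stable in the divergence

$$D(x,y):=\sum_i\frac{(x_i-y_i)^2}{x_i+y_i}.$$

**Lemma 3.2** (Stability). Let $B$ and $\widehat B$ satisfy the hypotheses of Lemma 3.1 with the same $p$, and let $\xi:=(\widehat B-B)a$. Their solutions satisfy

$$\max\{D(a,\hat a),D(s,\hat s)\}\le\kappa^{-2}\sum_i(a_i+\hat a_i)\,\xi_i^2.$$

**Why move in stages?** The target can multiply an arm's weight by order $K$, so comparisons drawn from $p$ may say little about $Ba$. For $\alpha\in(0,1]$, we instead consider

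$$v:=(1-\alpha)\mathbf 1+\alpha a,\qquad \sigma:=(1-\alpha)\mathbf 1+\alpha s,\qquad \Lambda:=\operatorname{diag}(v)^{-1}+B^\top\operatorname{diag}(\sigma)^{-1}B.\tag{2}$$

If the sampling distribution dominates a constant multiple of $p\circ v$, the variance of $\xi$ is inflated by only $\mathcal O(1/\alpha)$. On the other hand, $D(v,\hat v)\le\alpha D(a,\hat a)$. These two factors cancel, so doubling $\alpha$ costs the same at every scale.

We perturb $v$ by a Gaussian with covariance proportional to $\Lambda^{-1}$, in the spirit of Dikin walks (Kannan and Narayanan, 2012). Such noise approximately preserves every weight and every slack.

**Algorithm and parameters.** Fix $0<\delta\le\rho<1$ and let $J:=\lceil\log_2(64K)\rceil$. For phase $g\ge1$ and a sufficiently large universal constant $C_0$, set

$$\lambda_g:=2^{1-g},\qquad \mu_g:=\frac{\lambda_g}{32K},\qquad \rho_g:=\frac{\rho}{2Jg^2},\qquad \delta_g:=\frac{\delta}{8Jg^2},$$

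$$\ell_g:=\log\frac{10K^2}{\delta_g},\qquad \beta_g:=\frac1{200\sqrt{\ell_g}},\qquad N_g:=\left\lceil\frac{C_0\,\ell_g}{(\mu_g\kappa\beta_g\rho_g)^2}\right\rceil.$$

> **Algorithm 1: RepPath**
>
> Initialize $p$ and $\pi$ to the uniform distribution. For each phase $g=1,2,\dots$ and each stage $r=1,\dots,J$:
>
> 1. Using the shared seed, draw $N_g$ independent pairs from $\pi\otimes\pi$ and compare them.
> 2. For $i<j$, let $\widehat A_{ij}$ be the mean of $O_t-\frac12$ over this stage's comparisons of $(i,j)$, or $0$ if there are none. Extend $\widehat A$ skew-symmetrically.
> 3. Solve (1) with $\widehat B:=\operatorname{diag}(p)\widehat A\operatorname{diag}(p)/\mu_g$. Form $\hat v,\hat\sigma$ by (2) with $\alpha=2^{r-J}$.
> 4. If $\hat v,\hat\sigma>0$, form $\widehat\Lambda$ by (2) and draw $w:=\mathsf{Sample}(\mathcal N(\hat v,\beta_g^2\widehat\Lambda^{-1}))$. If also $w>0$, set $\pi\gets(p\circ w)/p^\top w$.
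> 5. If $r=J$, set $p\gets\pi$.

Write $\pi_t$ for the distribution used in round $t$.

**Theorem 3.3** (General-preference guarantee). On every preference matrix, with probability at least $1-\rho$, two executions of RepPath have the same $(\pi_t,i_t,j_t)$ for all $t\ge1$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,

$$\operatorname{gap}(\pi_T)\le\frac{CK}{\rho\sqrt T}\log^6\frac{2KT}\delta,\qquad R_T\le\frac{CK\sqrt T}{\rho}\log^6\frac{2KT}\delta.$$

For a given $T$, taking $\delta=\min\{\rho,1/T\}$ yields $\mathbb E[R_T]=\widetilde{\mathcal O}(K\sqrt T/\rho)$.

*Proof sketch.* Appendices A.1–A.3 contain the complete argument.

**Step 1: Estimation.** The algorithm maintains $\pi\ge p\circ v/4$. This controls both the entries of $\widehat B-B$ and the vector $(\widehat B-B)a$.

**Step 2: Replicability.** By Lemma 3.2, the Gaussian in line 4 is close in total variation to the one computed from the true matrix. Shared sampling then gives both executions the same $w$.

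**Step 3: Regret.** The perturbation changes each weight and slack by at most a quarter. Hence phase $g$ plays $4\lambda_g$-equilibria and ends at a $\lambda_{g+1}$-central distribution. It lasts $\widetilde{\mathcal O}(K^2/(\rho\lambda_g)^2)$ rounds. ∎

### 3.2 A Matching Lower Bound

**Theorem 3.4** (Lower bound). There is a universal $c>0$ such that the following hold for $K\ge4$ and $0<\rho\le1/100$.

(a) Let $0<\varepsilon\le1/(800\sqrt K)$. Suppose an algorithm makes $T$ adaptive comparisons and returns a distribution. Suppose that, on every instance, its output is an $\varepsilon$-equilibrium with probability at least $9/10$, and two executions return the same output with probability at least $1-\rho$. Then $T\ge cK^2/(\rho\varepsilon)^2$.

(b) If $T\ge K^3/\rho^2$, every $\rho$-replicable algorithm has an instance with $\mathbb E[R_T]\ge cK\sqrt T/\rho$.

Part (a) does not require the comparisons themselves to be replicable.

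*Proof sketch.* We add a known cyclic component to $\Theta(K)$ unknown utilities, so that any approximate equilibrium reveals all the utilities. As in Hopkins et al. (2024), we then partition the parameter space by the algorithm's typical output. The cells must be small, well separated and almost space-filling, which the Brunn–Minkowski inequality permits only for large $T$. Appendix A.4 gives the proof. ∎

**Remark 3.1** (Comparison with reward bandits). With rewards, an $\varepsilon$-optimal arm can be selected replicably from $\widetilde{\mathcal O}(K/(\rho\varepsilon)^2)$ uniformly allocated samples (Hopkins et al., 2025). Part (a) is larger by a factor $K$, up to logarithms. Regret also separates. At $T=K^3/\rho^2$, committing to the selected arm gives reward regret $\widetilde{\mathcal O}(K^{7/3}/\rho^2)$, whereas part (b) gives $\Omega(K^{5/2}/\rho^2)$.

**Corollary 3.5** (Zero-sum games). Consider an $m\times n$ zero-sum game with noisy payoffs in $[0,1]$, in which a learner chooses both actions and observes the payoff. There is a $\rho$-replicable algorithm whose mixed strategies have duality gap $\widetilde{\mathcal O}((m+n)/(\rho\sqrt t))$ in every round $t$, with probability at least $1-\delta$. For $m=n=K$ and parameters as in Theorem 3.4(a), the sample complexity of replicably reaching duality gap $\varepsilon$ is $\widetilde\Theta(K^2/(\rho\varepsilon)^2)$.

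## 4 Replicable Bilinear Dueling Bandits

Suppose $A_{ij}=x_i^\top Mx_j$, where the features $x_i\in\mathbb R^d$ are known and the skew-symmetric matrix $M$ is unknown. This is the linear-link case of the bilinear preference model (see Lee et al., 2026). Unlike the linear model of Deb et al. (2026), it allows cycles, but its action set is fixed.

**Algorithm.** RepBilinear targets a randomly perturbed, entropy-regularized equilibrium. It replicably draws a few arms from that equilibrium. Comparisons against these arms reduce the estimation error enough to draw twice as many. Once it holds order $d$ arms, it resamples the equilibrium from its estimated conditional law given those arms. Appendix B specifies and analyzes the algorithm.

**Theorem 4.1** (Bilinear guarantee). For $\varepsilon,\rho\in(0,\frac12)$, RepBilinear makes

$$\mathcal O\!\left(\frac{d^2\log^3(2d)\,\log^3(K/\rho)}{\rho^2\varepsilon^2}\right)$$

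comparisons and returns an $\varepsilon$-equilibrium with probability at least $1-\rho$. With probability at least $1-\rho$, two executions make the same comparisons and return the same output.

Conversely, let $d\ge3$, $\rho\le1/100$ and $\varepsilon\le1/(800\sqrt d)$. There is a set of at most $2d$ feature vectors on which every algorithm as in Theorem 3.4(a) needs $\Omega(d^2/(\rho\varepsilon)^2)$ comparisons.

## 5 Conclusion

Replicable learning from comparisons needs neither transitivity nor a best arm. For long horizons its minimax regret is $\widetilde\Theta(K\sqrt T/\rho)$, and cyclic preferences make it provably more expensive than replicable learning from rewards.

Some questions are left open. Our lower bound uses cycles and a long horizon, so it does not settle transitive preferences or short horizons. For bilinear preferences we determined the sample complexity, but we do not know whether regret $\widetilde{\mathcal O}(d\sqrt T/\rho)$ is achievable. Extensions to prompts and nonlinear preference models would bring the theory closer to language-model alignment.

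**AI use statement.** This paper, including its proofs, was produced by an AI system.

---

# Supplementary Materials

## A Proofs for Finite Dueling Bandits

### A.1 The target and its stability

**Proof of Lemma 3.1.** The function $h(x):=-f(-f^{-1}(x))$ is an increasing bijection of $\mathbb R$. System (1) says that $F(a):=h(a)+3Kp-Ba$ vanishes, where $h$ acts coordinatewise. By skew-symmetry,

$$a^\top F(a)=\sum_ia_i\,(h(a_i)+3Kp_i)\to\infty\quad\text{as }\|a\|\to\infty.$$

Brouwer's theorem therefore gives a zero of $F$. It is unique because $(a-a')^\top(F(a)-F(a'))>0$ for $a\ne a'$.

Now suppose $s^0:=32Kp-B\mathbf 1\ge\frac12\mathbf 1$. Put $c=1/64$, $m=p^\top a$, $R=\max_i|z_i|$ and $Z=\sum_i(e^{z_i}+e^{-z_i})$. For every real $z$,

$$f(z)f(-z)=1+c^2+c(e^z+e^{-z})-\kappa z(e^z-e^{-z})-\kappa^2z^2.$$

The last two terms are nonpositive, so

$$3Km=a^\top s\le(1+c^2)K+cZ.\tag{3}$$

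Skew-symmetry gives $\mathbf 1^\top s^0=32K$ and $a^\top s^0+\mathbf 1^\top s=32Km+3K$. Since $a_i\ge e^{z_i}-\kappa R$ and $s_i\ge e^{-z_i}-\kappa R$, these identities and (3) yield

$$Z/2-33K\kappa R\le32Km+3K\le14K+Z/6.$$

Thus $e^R\le Z\le K(42+R/L)$. If $R>L$, then $e^R\ge64K(1+R-L)>K(42+R/L)$, a contradiction.

Hence $R\le L$, $Z\le43K$ and $\kappa|z_i|\le1/128$, which give the bounds on $a_i$ and $s_i$. Finally, $a^\top s\ge K$ gives $m\ge1/3$, and (3) gives $m\le2/3$. ∎

**Proof of Lemma 3.2.** Let $\Delta$ denote a hatted quantity minus its unhatted version. By (1),

$$\Delta s=-\widehat B\,\Delta a-\xi,\tag{4}$$

so $I:=-\Delta a^\top\Delta s=\Delta a^\top\xi$.

Both $\Delta a_i$ and $-\Delta s_i$ have the sign of $\Delta z_i$. Since $f'(z)=e^z+\kappa$ and $\kappa\le1/128$, Lemma 3.1 gives

$$\kappa|\Delta z_i|\le|\Delta a_i|\le(a_i+\hat a_i)|\Delta z_i|,\qquad \kappa|\Delta z_i|\le|\Delta s_i|\le(s_i+\hat s_i)|\Delta z_i|.$$

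Consequently $I=\sum_i|\Delta a_i||\Delta s_i|\ge\kappa\max\{D(a,\hat a),D(s,\hat s)\}$.

Let $Q:=\sum_i(a_i+\hat a_i)\xi_i^2$. Cauchy–Schwarz gives $I^2\le D(a,\hat a)\,Q\le IQ/\kappa$. Hence $I\le Q/\kappa$, and the lemma follows. ∎

### A.2 Analysis of one stage

Fix stage $r$ of phase $g$, drop the subscript $g$, and put $\alpha=2^{r-J}$. Unhatted quantities are computed from the current $p$ and the true $A$. The constants $C$ below do not depend on $C_0$.

Call the state $(p,\pi)$ at the start of the stage *good* if

$$p\text{ is }\lambda\text{-central},\qquad \operatorname{gap}(\pi)\le4\lambda,\qquad \pi\ge p\circ v/4.$$

Throughout this subsection we condition on a history ending in a good state. Lemma 3.1 gives

$$v_i,\sigma_i\ge\tfrac1{128},\qquad v\ge\alpha a,\qquad \tfrac13\le p^\top v\le1.\tag{5}$$

Let $E:=\widehat B-B$, $\tau:=2^9\sqrt{\ell/(\mu^2N)}$ and $\zeta:=\tau/\kappa$. By the choice of $N$,

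$$\tau\le\zeta\le2^9\beta\rho_g/\sqrt{C_0}.\tag{6}$$

**Lemma A.1** (Estimation). There is an event $\mathcal E$ of probability at least $1-\delta_g/2$ on which, for all $i,j$,

$$|E_{ij}|\le\tau\sqrt{p_ip_j},\qquad |(E\mathbf 1)_i|\le\tau,\qquad |(Ea)_i|\le\tau\sqrt{p_i/\alpha}.$$

*Proof.* Centrality gives $p_i\ge2\mu/3$. Thus $\pi_i\ge\mu/768$, and $N\pi_i\pi_j\ge8\ell$ when $C_0$ is large. By the Chernoff bound, the number $n_{ij}$ of comparisons of $(i,j)$ is at least $N\pi_i\pi_j/2$ except with probability $e^{-\ell}$.

Condition on a sequence of pairs for which this holds for all $i<j$. The entries $E_{ij}$ with $i<j$ are then independent and centered. They are sub-Gaussian with variance proxy

$$\frac{p_i^2p_j^2}{4\mu^2n_{ij}}\le\frac{8p_ip_j}{\mu^2Nv_iv_j}.$$

The entries in any one row are independent. For fixed $y$, the variable $(Ey)_i$ therefore has variance proxy at most

$$\frac{2^{10}p_i}{\mu^2N}\sum_j\frac{p_jy_j^2}{v_j}.$$

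By (5), the sum is at most $128p_j$ for $y=e_j$, at most $128$ for $y=\mathbf 1$, and at most $1/\alpha$ for $y=a$. Each claimed inequality thus fails with probability at most $2e^{-\ell}$. The total failure probability is at most $(K^2/2+2K^2+4K)e^{-\ell}\le\delta_g/2$. ∎

**Lemma A.2** (Agreement of the Gaussians). On $\mathcal E$, the vectors $\hat v,\hat\sigma$ are positive, $\widehat\Lambda\succeq\Lambda/2$, and $\|\widehat\Lambda^{1/2}(\hat v-v)\|\le C\zeta$. Moreover,

$$\mathrm{TV}\big(\mathcal N(v,\beta^2\Lambda^{-1}),\,\mathcal N(\hat v,\beta^2\widehat\Lambda^{-1})\big)\le\rho_g/8.$$

*Proof.* By (6), we may assume that $\zeta$ is below any fixed constant. Then $32Kp-\widehat B\mathbf 1\ge\frac12\mathbf 1$, so Lemma 3.1 applies to $\widehat B$ and gives $\hat v_i,\hat\sigma_i\ge1/128$.

Lemma 3.2 bounds both $D(a,\hat a)$ and $D(s,\hat s)$ by $\zeta^2p^\top(a+\hat a)/\alpha\le2\zeta^2/\alpha$. We have $\hat v-v=\alpha\Delta a$ and $v+\hat v\ge\alpha(a+\hat a)$, and likewise for $\sigma$. Therefore

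$$D(v,\hat v)\le2\zeta^2,\qquad D(\sigma,\hat\sigma)\le2\zeta^2.\tag{7}$$

Let $\Gamma$ be the $2K\times2K$ diagonal matrix with entries $\sqrt{v_i/\hat v_i}$ followed by $\sqrt{\sigma_i/\hat\sigma_i}$. By (7), the ratios $(\hat v_i-v_i)/(\hat v_i+v_i)$ have squares summing to at most $128\zeta^2$, and the same holds for $\sigma$. Hence $\|\Gamma-I\|_F\le C\zeta$ and $\|\Gamma\|_{\mathrm{op}}\le2$.

*Covariances.* Define

$$W:=\begin{pmatrix}\operatorname{diag}(v)^{-1/2}\\ \operatorname{diag}(\sigma)^{-1/2}B\end{pmatrix},\qquad F:=\begin{pmatrix}0\\ \operatorname{diag}(\sigma)^{-1/2}E\end{pmatrix},\qquad \widehat W:=\Gamma(W+F).$$

Then $\Lambda=W^\top W$ and $\widehat\Lambda=\widehat W^\top\widehat W$, and $U:=W\Lambda^{-1/2}$ has orthonormal columns. Since $\Lambda^{-1}\preceq\operatorname{diag}(v)$,

$$\|F\Lambda^{-1/2}\|_F^2\le\sum_{i,j}E_{ij}^2\,v_j/\sigma_i\le128\tau^2\,p^\top v\le128\tau^2.$$

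So $X:=(\widehat W-W)\Lambda^{-1/2}=(\Gamma-I)U+\Gamma F\Lambda^{-1/2}$ satisfies $\|X\|_F\le C\zeta$. It follows that

$$\Omega:=\Lambda^{-1/2}\widehat\Lambda\Lambda^{-1/2}=(U+X)^\top(U+X)$$

satisfies $\|\Omega-I\|_F\le C\zeta\le1/2$. In particular, $\widehat\Lambda\succeq\Lambda/2$.

*Means.* By (4), $\widehat B(\hat v-v)=-(\hat\sigma-\sigma)-\alpha Ea$. Using (7), $\|\Gamma\|_{\mathrm{op}}\le2$ and $\|Ea\|^2\le\tau^2/\alpha$, we get

$$\|\widehat\Lambda^{1/2}(\hat v-v)\|^2\le\sum_i\frac{(\hat v_i-v_i)^2}{\hat v_i}+2\sum_i\frac{(\hat\sigma_i-\sigma_i)^2}{\hat\sigma_i}+256\alpha^2\|Ea\|^2\le C\zeta^2.$$

The relative entropy between the two Gaussians is therefore

$$\tfrac12\big(\operatorname{tr}\Omega-K-\log\det\Omega\big)+\frac{\|\widehat\Lambda^{1/2}(\hat v-v)\|^2}{2\beta^2}\le\frac{C\zeta^2}{\beta^2}.$$

Pinsker's inequality and (6) finish the proof. ∎

**Lemma A.3** (Progress). Given any data in $\mathcal E$, the next state is good with probability at least $1-\delta_g/2$.

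*Proof.* By Lemma A.2, $W(w-v)$ is Gaussian with covariance at most $2\beta^2I$, and its mean has norm at most $C\zeta\le1/100$. All its $2K$ coordinates lie in $[-1/50,1/50]$ except with probability $4Ke^{-\ell}\le\delta_g/2$. By (5), this implies

$$|w_i-v_i|\le v_i/4,\qquad |(B(w-v))_i|\le\sigma_i/4.$$

Thus $w>0$ and $m:=p^\top w\in[1/4,5/4]$. The new distribution is $\pi^+=p\circ w/m$.

Centrality and (1) give $Bv\le(32-29\alpha)Kp-\sigma$. Hence

$$(A\pi^+)_i=\frac{\mu\,(Bw)_i}{mp_i}\le\frac{(32-29\alpha)K\mu}{m}-\frac{3\mu\sigma_i}{4mp_i}.\tag{8}$$

Suppose $r<J$. Then (8) gives $\operatorname{gap}(\pi^+)\le\lambda/m\le4\lambda$. Also $\pi^+\ge\frac35\,p\circ v$, and doubling $\alpha$ at most doubles $v$. The next state is therefore good.

Suppose $r=J$. Then $v=a$, $\sigma=s$ and $m\le5/6$. The first term on the right of (8) is at most $3\lambda/8$, so

$$\pi_i^+\Big(\frac\lambda2-(A\pi^+)_i\Big)\ge\frac{9\mu a_is_i}{16m^2}\ge\frac\mu2.$$

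Thus $\pi^+$ is $\lambda/2$-central. In the first stage of any phase, $\alpha\le1/(32K)$, so $v\le3\cdot\mathbf 1$ by Lemma 3.1. The state $(\pi^+,\pi^+)$ is therefore good. ∎

### A.3 Proof of Theorem 3.3

The initial state is good, by the last paragraph of the preceding proof.

**Trajectory replicability.** Suppose both executions enter a stage of phase $g$ in the same good state. They select the same pairs during that stage. Both satisfy $\mathcal E$ except with probability $\delta_g$. Their Gaussians are then within total variation $\rho_g/4$, so Lemma 2.1 gives the same $w$ except with probability $\rho_g/2$.

By Lemma A.3, they reach the same good state except with probability $3\delta_g/2+\rho_g/2\le\rho_g$. Summing over all stages gives $J\sum_g\rho_g\le\rho$.

**Regret.** In a single execution, all states are good except with probability $J\sum_g\delta_g\le\delta/2$.

Let round $t$ lie in phase $g$. The phase lengths grow at least geometrically, so $g\le1+\log t$ and

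$$t\le CJN_g\le\frac{CK^2J^3L^2g^4\ell_g^2}{\rho^2\lambda_g^2}.$$

Each of $J,L,g,\ell_g$ is $\mathcal O(\log(2Kt/\delta))$. Solving for $\lambda_g$ and using $\operatorname{gap}(\pi_t)\le4\lambda_g$ proves the first bound.

For each $k$, the variables $\frac12(A_{k,i_t}+A_{k,j_t})-(A\pi_t)_k$ are martingale differences with conditional range at most $1$. Apply Azuma's inequality and a union bound over $k$ and $T$. With probability at least $1-\delta/2$,

$$R_T\le\sum_{t\le T}\operatorname{gap}(\pi_t)+\sqrt{T\log(4KT^2/\delta)}\qquad\text{for all }T.$$

This proves the second bound. The bound in expectation follows from $R_T\le T/2$. ∎

### A.4 Proof of Theorem 3.4

**Instances.** Let $k\ge2$ be the largest power of two with $2k\le K$, so $k>K/4$. Let $H$ be a Hadamard matrix of order $k/2$, and set

$$S:=\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix},\qquad\text{so that }S^\top S=\tfrac k2I.$$

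Assign each arm a vector $x_i\in\{\pm e_1,\dots,\pm e_k\}$, using every vector at least once. Let $b:=8\varepsilon\le1/(100\sqrt k)$. For $\theta\in Q:=[-b,b]^k$, define

$$A^\theta_{ij}:=\tfrac18x_i^\top Sx_j+\theta^\top(x_i-x_j).\tag{9}$$

This matrix is skew-symmetric, and its entries lie in $[-1/4,1/4]$. Write $|\cdot|$ for volume, normalized so that $|Q|=1$.

**Lemma A.4** (An equilibrium reveals $\theta$). For every distribution $\pi$, the set $G_\pi:=\{\theta\in Q:\operatorname{gap}_\theta(\pi)\le\varepsilon\}$ satisfies $|G_\pi|\le4^{-k}$.

*Proof.* Let $u=\sum_i\pi_ix_i$ and $y=Su/8+\theta$. Then $\|u\|_1\le1$ and

$$\operatorname{gap}_\theta(\pi)=\|y\|_\infty-\theta^\top u=\|y\|_\infty-y^\top u.$$

If $\|u\|_1\ge1/2$, then $\|Su\|_\infty\ge\|u\|_2/\sqrt2\ge1/(2\sqrt{2k})$. The gap is then at least $1/(16\sqrt{2k})-2b>\varepsilon$, so $G_\pi$ is empty.

Otherwise the gap is at least $\|y\|_\infty/2$. So $G_\pi$ lies in a cube of side $4\varepsilon$, while $Q$ has side $16\varepsilon$. ∎

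**Fixing the seed.** Draw $\theta$ uniformly from $Q$. By Markov's inequality, some seed has average disagreement probability at most $4\rho$ and average error probability at most $1/7$. Fix that seed. The algorithm is now a finite decision tree, so it has finitely many outputs. Define the disjoint compact cells

$$F_\pi:=\{\theta\in Q:\Pr\nolimits_\theta(\text{output}=\pi)\ge3/4\},$$

and discard the empty ones. Outside the cells, two executions disagree with probability at least $1/4$. On $F_\pi\setminus G_\pi$, the algorithm errs with probability at least $3/4$. Therefore

$$\sum_\pi|F_\pi|\ge1-16\rho,\qquad \sum_\pi|F_\pi\setminus G_\pi|\le\tfrac4{21}.$$

Call a cell *small* if $|F_\pi|\le2^{-k}$. By Lemma A.4, any other cell has at least three quarters of its volume outside $G_\pi$. The small cells thus have total volume at least $1-16\rho-16/63\ge1/2$.

**Separation.** Let $\theta,\theta'$ lie in different cells. Their transcript distributions are at total variation distance at least $1/2$. Every win probability lies in $[1/4,3/4]$ and differs between the two instances by at most $2\|\theta-\theta'\|_\infty$. By the chain rule, the relative entropy of the transcripts is at most $22T\|\theta-\theta'\|_\infty^2$. Pinsker's inequality then gives

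$$\|\theta-\theta'\|_\infty>h:=\frac1{7\sqrt T}.$$

**Volume.** The sets $F_\pi+[0,h]^k$ are disjoint. They lie in a cube of normalized volume $(1+\eta)^k$, where $\eta:=h/(2b)$. The Brunn–Minkowski inequality gives

$$|F_\pi+[0,h]^k|\ge(|F_\pi|^{1/k}+\eta)^k.$$

The right side is at least $|F_\pi|(1+\eta)^k$ for every cell, and at least $|F_\pi|(1+2\eta)^k$ for a small cell. Summing and dividing by $(1+\eta)^k$, we get

$$1\ge1-16\rho+\frac12\left[\Big(\frac{1+2\eta}{1+\eta}\Big)^k-1\right]\ge1-16\rho+\frac{k\eta}{2(1+\eta)}.$$

Hence $\eta\le40\rho/k$. Since $\eta=1/(112\varepsilon\sqrt T)$, it follows that

$$\sqrt T\ge\frac{k}{4480\rho\varepsilon}>\frac{K}{17920\rho\varepsilon}.\tag{10}$$

This proves (a).

For (b), let the algorithm output the empirical distribution of its played arms. This output is replicable and has gap $R_T/T$. The choice $\varepsilon=K/(20000\rho\sqrt T)$ is admissible and violates (10). On some instance we therefore have $\Pr(R_T>\varepsilon T)>1/10$. Since $R_T\ge0$, this gives $\mathbb E[R_T]\ge\varepsilon T/10$. ∎

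### A.5 Proof of Corollary 3.5

Let $G$ be the matrix of mean payoffs to the row player, and let $G'_{ij}:=(1+G_{ij})/2\in[\frac12,1]$. We use the symmetrization of Gale et al. (1950):

$$A:=\frac12\begin{pmatrix}0&G'&-\mathbf 1\\-G'^\top&0&\mathbf 1\\ \mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix}.$$

Run RepPath on $A$, and write $\pi_t=(x,y,z)$ in blocks. Let $X$ and $Y$ be the total masses of $x$ and $y$.

If the selected pair consists of a row and a column, play them and report the appropriate affine function of the payoff. Otherwise, report the known mean of that pair and play a shared draw from $(x/X)\otimes(y/Y)$. In both cases the play has law $(x/X)\otimes(y/Y)$. Theorem 3.3 applies, since its proof needs only fresh outcomes in $[0,1]$ with the correct means.

Suppose $\operatorname{gap}(\pi_t)\le\varepsilon/2$ with $\varepsilon\le1/30$. Then

$$G'y\le(z+\varepsilon)\mathbf 1,\qquad G'^\top x\ge(z-\varepsilon)\mathbf 1,\qquad X-Y\le\varepsilon.$$

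So $Y\le2(z+\varepsilon)$ and $X\ge z-\varepsilon$. From $1=X+Y+z\le5z+5\varepsilon$ we get $z\ge1/5-\varepsilon$, and then $Y\ge1/5-3\varepsilon\ge1/10$. The duality gap of $(x/X,y/Y)$ in $G'$ is at most

$$\frac{z+\varepsilon}{Y}-\frac{z-\varepsilon}{X}=\frac{2\varepsilon}{Y}+\frac{(z-\varepsilon)(X-Y)}{XY}\le30\varepsilon.$$

The duality gap in $G$ is thus at most $120\operatorname{gap}(\pi_t)$. This bound is trivial when $\operatorname{gap}(\pi_t)>1/60$, so the upper bound follows.

For the lower bound, view a preference matrix as a game. The duality gap of a strategy pair is then the sum of the two gaps, so Theorem 3.4(a) applies. ∎

## B Complete Analysis of RepBilinear

The instances (9) are bilinear in the features $(x_i,1)\in\mathbb R^{k+1}$. Taking $k$ to be the largest power of two at most $d-1$ proves the lower bound in Theorem 4.1. We now prove the upper bound.

### B.1 Model and algorithm specification

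We may assume that the features span $\mathbb R^d$. By Kiefer and Wolfowitz (1960), after a linear change of coordinates there is a distribution $p$ with $\sum_ip_ix_ix_i^\top=I$, and $\|x_i\|^2\le d$ for all $i$. Set

$$\ell:=\log(16K/\rho),\qquad \eta:=\frac{\varepsilon}{4\ell},\qquad G:=M/\eta,\qquad J:=1+\lceil\log_2d\rceil.$$

Let $n$ be the smallest power of two above $C_0dJ\sqrt\ell/(\rho\eta)$, with $C_0$ sufficiently large. Put $\gamma:=d/(n\eta)\le\rho/(C_0J\sqrt\ell)$.

Fix a base list of $n$ arms whose outer products $x_ix_i^\top$ sum to at least $nI/2$. Such a list exists: by the matrix Chernoff bound (Tropp, 2012), $n$ independent draws from $p$ fail with probability at most $de^{-n/(8d)}<1$.

**Experiments.** Let $w$ be a list of arms whose length divides $n$, and let $\bar x_w$ be its mean feature. The *experiment on $w$* appends copies of $w$ to the base list until it has length $2n$, and compares all $4n^2$ ordered pairs of positions.

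With sums taken over positions, let $V:=\sum_ax_ax_a^\top$. The experiment returns the skew-symmetric part $\widehat G$ of

$$\eta^{-1}V^{-1}\Big(\sum_{a,b}(O_{ab}-\tfrac12)\,x_ax_b^\top\Big)V^{-1}.$$

**Perturbed equilibria.** For $y\in\mathbb R^d$, let $q_i(y)\propto e^{x_i^\top y}$. Let $u(y)$ and $H(y)$ be the mean and covariance of the features under $q(y)$. Then $\nabla u=H$ and $\operatorname{tr}H\le d$. We also have

$$(u(y)-u(y'))^\top(y-y')=\mathrm{KL}(q(y)\|q(y'))+\mathrm{KL}(q(y')\|q(y)).\tag{11}$$

For every skew-symmetric $G$, the map $y\mapsto y-Gu(y)$ is a diffeomorphism of $\mathbb R^d$:

- It is onto by Brouwer's theorem, since $u$ is bounded.
- If $y$ and $y'$ have the same image, then (11) vanishes. So $u(y)=u(y')$, and hence $y=y'$.
- Its Jacobian determinant is $\det(I-H^{1/2}GH^{1/2})\ge1$.

Write $y_G(z)$ for the inverse map. If $z\sim\mathcal N(0,I/d)$, with density $\phi$, then $y_G(z)$ has density

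$$\psi_G(y):=\phi(y-Gu(y))\,\det(I-GH(y)).$$

This change of variables is the one used in objective perturbation (Chaudhuri et al., 2011).

> **Algorithm 2: RepBilinear**
>
> 1. Draw a shared $z\sim\mathcal N(0,I/d)$. Let $w_0$ consist of arm $1$.
> 2. For $r=1,\dots,J$, obtain $\widehat G$ from a fresh experiment on $w_{r-1}$, and set $w_r:=\mathsf{Sample}\big(q(y_{\widehat G}(z))^{\otimes2^r}\big)$.
> 3. Obtain $\widehat G$ from a fresh experiment on $w:=w_J$. Let $\mathcal S:=\{y:\|u(y)-\bar x_w\|\le1+\sqrt{2\ell}\}$.
> 4. Use $\mathsf{Sample}$ to draw $y$ from the density proportional to $\mathbf 1_{\mathcal S}(y)\,\psi_{\widehat G}(y)\prod_{i\in w}q_i(y)$, and return $q(y)$. If this function integrates to zero, return $p$.

The algorithm makes $4n^2(J+1)$ comparisons, as claimed.

### B.2 Estimation error

Let $E:=\widehat G-G$, which has mean zero. For a fixed matrix $Y$, Hoeffding's lemma shows that $\langle Y,E\rangle$ is sub-Gaussian with variance proxy at most $\|V^{-1/2}YV^{-1/2}\|_F^2/(4\eta^2)$.

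Since $V\succeq nI/2+n\bar x_w\bar x_w^\top$, the triangle inequality gives

$$\|V^{-1/2}u\|\le\big(1+\sqrt2\,\|u-\bar x_w\|\big)/\sqrt n.$$

Thus, for fixed $w,Y,x,u$ and all $m\ge1$,

$$\|\langle Y,E\rangle\|_{L^m}\le C\sqrt m\,\frac\gamma d\,\|Y\|_F,\qquad \|x^\top Eu\|_{L^m}\le C\sqrt m\,\frac\gamma d\,\|x\|\,(1+\|u-\bar x_w\|).\tag{12}$$

### B.3 Reference execution and agreement

As in Deb et al. (2026), we compare with a reference execution that uses population quantities. It has the same seed, uses $G$ in place of each $\widehat G$, and omits $\mathbf 1_{\mathcal S}$. Denote its lists by $w_r^\circ$ and its final draw by $y^\circ$.

Given $z$, each $w_r^\circ$ consists of independent draws from $q(y_G(z))$. By Bayes' rule, the final reference density is the conditional density of $y_G(z)$ given $w_J^\circ$. Hence

$$(y^\circ,w_J^\circ)\text{ has the same law as }(y_G(z),w_J^\circ).\tag{13}$$

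In the next two lemmas, each step of the real algorithm is applied to the preceding reference list. A real execution follows the reference unless one of these steps disagrees with it.

**Lemma B.1** (Doubling the list). For each $r$, line 2 returns $w_r^\circ$ except with probability $C\gamma\sqrt\ell$.

*Proof.* Let $y=y_G(z)$ and $\hat y=y_{\widehat G}(z)$, with corresponding $q,u$ and $\hat q,\hat u$. Let $\mathcal K$ be the quantity (11) for this pair. By skew-symmetry of $\widehat G$,

$$\mathcal K=(\hat u-u)^\top(\widehat G\hat u-Gu)=(\hat u-u)^\top Eu\le\|\hat q-q\|_1\max_i|x_i^\top Eu|.$$

Pinsker's inequality gives $\|\hat q-q\|_1^2\le\mathcal K$, so $\mathcal K\le\max_i(x_i^\top Eu)^2$.

For $w=w_{r-1}^\circ$, including $r=1$, we have $\mathbb E\|u-\bar x_w\|^2\le8d/2^r$. Also $2^r\le4d$. Applying (12) conditionally, with $m=\lceil2\log K\rceil$, gives

$$\mathbb E\mathcal K\le C\ell\,\frac{\gamma^2}{d}\,\mathbb E(1+\|u-\bar x_w\|)^2\le C\ell\gamma^2/2^r.$$

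The expected total variation distance between the two $2^r$-fold products is therefore at most $C\gamma\sqrt\ell$. Apply Lemma 2.1. ∎

**Lemma B.2** (The final draw). Line 4 draws $y^\circ$ except with probability $2e^{-\ell}+C\gamma\sqrt\ell$.

*Proof.* Let $\nu$ be the final reference law given $w=w_J^\circ$, and let $\varrho:=\psi_{\widehat G}/\psi_G$. The algorithm's law is proportional to $\varrho\mathbf 1_{\mathcal S}\,\nu$, so its total variation distance from $\nu$ is at most $\int|\varrho\mathbf 1_{\mathcal S}-1|\,d\nu$. If the normalizer is zero, this integral equals one.

The disagreement probability is thus at most

$$2\Pr(y\notin\mathcal S)+2\,\mathbb E\big[\mathbf 1_{\mathcal S}(y)\,|\varrho(y)-1|\big],$$

where $(y,w)$ has the law in (13), and $E$ is independent of $y$ given $w$.

Given $y$, the list $w$ has at least $d$ independent entries, so $\mathbb E\|u(y)-\bar x_w\|\le1$. The bounded-differences inequality gives $\Pr(y\notin\mathcal S)\le e^{-\ell}$.

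Write $u=u(y)$, $H=H(y)$ and $z'=y-Gu\sim\mathcal N(0,I/d)$. Let

$$Z:=(I-H^{1/2}GH^{1/2})^{-1},\qquad X:=ZH^{1/2}EH^{1/2}.$$

Skew-symmetry gives $\|Z\|_{\mathrm{op}}\le1$, and

$$\log\varrho(y)=d\,z'^\top Eu-\tfrac d2\|Eu\|^2+\log\det(I-X).$$

Applying $\log\det Y\le\operatorname{tr}(Y-I)$ to $Y=(I-X)^\top(I-X)$ gives $\log\det(I-X)\le-\operatorname{tr}X+\|X\|_F^2/2$. When $\|X\|_F\le1/2$, the power series gives $\log\det(I-X)\ge-\operatorname{tr}X-\|X\|_F^2$. Define

$$\Xi:=d\,|z'^\top Eu|+d\,\|Eu\|^2+|\operatorname{tr}X|+4\|X\|_F^2.$$

Then $|\varrho(y)-1|\le e^\Xi-1$ in all cases, because $\Xi\ge1$ when $\|X\|_F>1/2$.

We bound the four terms of $\Xi$ on $\{y\in\mathcal S\}$ in $L^m$, applying (12) conditionally on $(y,w)$.

- The first is at most $Cm\gamma\sqrt\ell$, since $\|z'\|$ has $L^m$ norm at most $C\sqrt m$.
- The second is at most $Cm\gamma^2\ell$, by summing over the $d$ coordinates of $Eu$.
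- The third is at most $C\sqrt m\,\gamma$, since $\|H^{1/2}ZH^{1/2}\|_F\le\operatorname{tr}H\le d$.
- The fourth is at most $Cm\gamma^2$, since $\|X\|_F^2\le\sum_{j,k}h_jh_k(e_j^\top Ee_k)^2$ for orthonormal eigenvectors $e_j$ of $H$ with eigenvalues $h_j$.

Therefore $\|\Xi\mathbf 1_{\mathcal S}\|_{L^m}\le Cm\gamma\sqrt\ell$. Using $m^m/m!\le e^m$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal S}(e^\Xi-1)\big]\le\sum_{m\ge1}(Ce\gamma\sqrt\ell)^m=\mathcal O(\gamma\sqrt\ell).\qquad∎$$

**Proof of Theorem 4.1.** By Lemmas B.1 and B.2, each execution follows the reference except with probability $C(J+1)\gamma\sqrt\ell+2e^{-\ell}\le\rho/2$. Both executions therefore make the same comparisons and return the same output with probability at least $1-\rho$.

By (13), $z^\circ:=y^\circ-Gu(y^\circ)$ has law $\mathcal N(0,I/d)$. Hence $\max_i|x_i^\top z^\circ|\le\sqrt{2\ell}$ except with probability $\rho/8$.

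The entropy of $q(y^\circ)$ is at most $\log K$, so

$$\max_ix_i^\top y^\circ\le u(y^\circ)^\top y^\circ+\log K=u(y^\circ)^\top z^\circ+\log K.$$

On the preceding event,

$$\operatorname{gap}(q(y^\circ))=\eta\max_ix_i^\top(y^\circ-z^\circ)\le\eta\,(\log K+2\sqrt{2\ell})\le\varepsilon.$$

The real output is therefore an $\varepsilon$-equilibrium with probability at least $1-\rho/2-\rho/8\ge1-\rho$. ∎
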